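# The exact gain of nonlinear estimators in inverse boundary problems for the heat and Laplace equations

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Inverse problem, minimax risk, Pinsker filter, moment problem.

**Abstract**

The initial condition of the heat equation on a circle, or the boundary condition of the Laplace equation in a disc, is to be recovered from a solution observed in weak white Gaussian noise. The unknown function lies in a given Sobolev ball, and the loss is quadratic. In both problems we find an asymptotic equivalent for the difference between the linear minimax risk and the minimax risk, and polynomial estimators that attain it. Let $W$ be the bandwidth of the Pinsker filter. For the Laplace equation the relative difference is asymptotic to $W^{-3}$ times a positive periodic function of $W$, defined by a convex moment problem. For the heat equation the equivalent is explicit, and each of the relative orders $W^{-3},W^{-5},W^{-7},\dots$ occurs along a sequence of noise levels.

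## 1 Introduction

When the data of an ill-posed problem contain random noise, methods of solution can be ranked by their maximal risks. This point of view goes back to Sudakov & Khalfin (1964). We apply it to two classical problems:

i) finding the initial condition of the heat equation from later observations,

ii) finding the boundary values of a harmonic function from interior observations.

On a Sobolev ball the best linear estimator is the filter of Pinsker (1980). Its risk $r_\varepsilon^{\mathcal L}$ is known exactly, so the unknown part of the minimax risk $r_\varepsilon$ is the *gain*
$$G_\varepsilon=r_\varepsilon^{\mathcal L}-r_\varepsilon .$$
The bandwidth $W$ of the filter grows at most logarithmically as the noise level $\varepsilon$ tends to zero. This makes terms of higher order in $1/W$ important.

The closest earlier work is Golubev & Khasminskii (1999). Their Theorem 1 gives $G_\varepsilon/r_\varepsilon^{\mathcal L}=O(1/W)$ in both problems. Their Theorem 3 asserts that in problem i) a linear estimator is minimax up to $\exp(-CW)$. Sharp asymptotics for related severely ill-posed models were obtained by Efromovich (1997), Golubev & Khasminskii (2001), Cavalier & Golubev & Lepski & Tsybakov (2004) and Butucea & Tsybakov (2008). For direct observations, Allard (2025) bounds the remainder in Pinsker's theorem on general ellipsoids. To our knowledge, even the order of $G_\varepsilon$ in problems i) and ii) has not been determined.

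We find $G_\varepsilon$ up to a factor $1+o(1)$ in both problems, assuming that the parameters of the ball are known.

Theorem 1 keeps the hypothesis of their Theorem 1, namely at least geometric growth of the noise variances. It replaces $O(1/W)$ by $O(W^{-3})$ and identifies the term of order $W^{-3}$. For the Laplace equation this term is strictly positive. Its coefficient is the value of a convex minimization problem, for which we have two-sided bounds but no closed form.

Theorem 2 gives an explicit equivalent of $G_\varepsilon$ for the heat equation, valid along every sequence $\varepsilon\to0$. It shows that exponential efficiency of linear estimators fails along some sequences, and Corollary 2 says exactly when it holds.

Several tools are borrowed. The risk identities are those of Brown (1971) and Stein (1981). The dependence of the Bayes risk on the first moments of a weak signal is studied by Guo & Wu & Shamai & Verdú (2011); see also Girish & Shamai & Telatar (2025). Quadrature measures serve as substitutes for a Gaussian law in Wu & Verdú (2010) and Polyanskiy & Wu (2020). The extremal measures and polynomials of Section 3 come from the Chebyshev–Markov theory, see Krein & Nudelman (1977).

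### 1.1 Initial conditions for the heat equation

We use the reductions to sequence form given by Golubev & Khasminskii (1999). Let $u$ solve the heat equation on a circle of unit length, and let $\theta_j$ be the coefficients of its initial condition in the real trigonometric basis. Suppose that $u$ is observed in white noise of spectral density $\varepsilon^2$, either at a time $T>0$ or during $[T,T']$. The data are equivalent to
$$Y_j=\theta_j+\varepsilon\sigma_j\xi_j,\qquad j\in\mathbb Z, \tag{1}$$
where the $\xi_j$ are independent $\mathcal N(0,1)$ and, respectively,
$$\sigma_j^2=e^{8\pi^2j^2T}\qquad\text{or}\qquad \sigma_j^{-2}=\int_T^{T'}e^{-8\pi^2j^2t}\,dt .$$
For fixed $\beta,L>0$ put
$$\Theta=\Big\{\theta:\sum_j|2\pi j|^{2\beta}\theta_j^2\le L\Big\},\qquad r_\varepsilon=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbf E_\theta\|\hat\theta-\theta\|^2 .$$
In both models, with $C_\sigma=16\pi^2T$,
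$$\log(\sigma_{j+1}^2/\sigma_j^2)=C_\sigma j+o(j),\qquad j\to\infty. \tag{2}$$

### 1.2 Boundary conditions for the Laplace equation

Let $u$ be harmonic in the unit disc and observed in white noise in the concentric disc of radius $\rho<1$. For the Fourier coefficients of its boundary values one again obtains (1), now with
$$\sigma_j^2=2(|j|+1)\rho^{-2|j|-2}.$$

Throughout the paper we consider (1) with $\sigma_{-j}=\sigma_j>0$ and
$$\sigma_{j+1}^2\ge\alpha\sigma_j^2,\qquad j\ge1, \tag{3}$$
for some $\alpha>1$. All the examples above satisfy this condition. The letters $C,c$ denote positive constants independent of $\varepsilon$.

## 2 Nonlinear estimation

We first recall the result of Pinsker (1980). Put
$$h_j=\big[1-|j/W|^\beta\big]_+,\qquad b_j=2\varepsilon^2\sigma_j^2(1-h_j),\qquad R=\frac{L}{(2\pi W)^{2\beta}},\qquad N=\lceil W\rceil-1,$$
where $W$ is the root of
$$\sum_{j=1}^N b_jh_j=R. \tag{4}$$
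This root depends continuously on $\varepsilon$ and increases to infinity as $\varepsilon\downarrow0$. The estimator $\theta_j^*=h_jY_j$ is minimax among linear estimators, and
$$r_\varepsilon^{\mathcal L}=R+\varepsilon^2\sum_j\sigma_j^2h_j^2 .$$
Under (3) one has $r_\varepsilon^{\mathcal L}=R(1+O(1/W))$, see Golubev & Khasminskii (1999).

For $1\le j\le N$ write $\mathbf Y_j=(Y_j,Y_{-j})$, $\boldsymbol\theta_j=(\theta_j,\theta_{-j})$, and
$$\mathbf X_j=\frac{\sqrt{1-h_j}}{\varepsilon\sigma_j}\mathbf Y_j,\qquad U_j=\frac{\|\mathbf X_j\|^2}{2},\qquad z_j=\frac{(1-h_j)\|\boldsymbol\theta_j\|^2}{2\varepsilon^2\sigma_j^2}.$$
Then $b_jz_j=(j/W)^{2\beta}\|\boldsymbol\theta_j\|^2$. So for $\theta\in\Theta$ and $J\subset\{1,\dots,N\}$ the vector $z=(z_j)_{j\in J}$ lies in
$$\mathcal Z_J=\Big\{z\ge0:\ \sum_{j\in J}b_jz_j\le R\Big\}.$$
The risk of $\theta^*$ equals $r^{\mathcal L}_\varepsilon$ if $\sum_{j=1}^Nb_jz_j=R$ and $\theta_j=0$ for $|j|>N$.

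Let
$$\Lambda_l(u)=\sum_{m=0}^l\binom lm\frac{(-u)^m}{m!}$$
be the Laguerre polynomials. For a multi-index $k=(k_j)_{j\in J}$ put $|k|=\sum k_j$, $b\cdot k=\sum b_jk_j$, and
$$\Lambda_k(U)=\prod_{j\in J}\Lambda_{k_j}(U_j),\qquad \phi_k(z)=\prod_{j\in J}h_j^{k_j}\Lambda_{k_j}(z_j/h_j).$$
Then
$$\mathbf E_\theta\Lambda_k(U)=\phi_k(z),\qquad |\phi_k(z)|\le\prod_{j\in J}(h_j+z_j)^{k_j}. \tag{5}$$
The inequality follows from the definition of $\Lambda_l$. For the identity, note that the generating function $\sum_l w^l\Lambda_l(U_j)=(1-w)^{-1}e^{-U_jw/(1-w)}$ has expectation $(1-wh_j)^{-1}e^{-z_jw/(1-wh_j)}$.

Let $\gamma$ be the standard Gaussian measure in the variables $(\mathbf X_j)_{j\in J}$, and let $\|\cdot\|_p$ be the norm of $L_p(\gamma)$. Under $\gamma$ the $U_j$ are independent standard exponential variables, and the $\Lambda_k(U)$ are an orthonormal basis for functions of $U$. With $\partial_j=\partial/\partial U_j$ define
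$$Ag=\sum_{j\in J}b_j\big((U_j-1)\partial_jg-U_j\partial_j^2g\big),\qquad \Gamma(g)=\sum_{j\in J}b_jU_j(\partial_jg)^2=\sum_{j\in J}\frac{b_j}2\|\nabla_{\mathbf X_j}g\|^2 .$$
Then $A\Lambda_k=(b\cdot k)\Lambda_k$, and $\int\Gamma(g)\,d\gamma=\sum(b\cdot k)g_k^2$ for $g=\sum g_k\Lambda_k$.

The hypercontractive inequality of Nelson (1973) states that $\|F\|_4^2\le\sum_m3^m\|F_m\|_2^2$, where $F_m$ is the Hermite component of $F$ of degree $m$. The function $\Lambda_k(U)$ is a Hermite polynomial of degree $2|k|$. Applying the inequality to $g$ and to its derivatives in $\mathbf X$, we get
$$\|g-g_0\|_4^2\le\sum_{k\ne0}9^{|k|}g_k^2,\qquad \|\Gamma(g)\|_2\le\sum_k9^{|k|}(b\cdot k)g_k^2. \tag{6}$$

### 2.1 An upper bound for the risk

Given a function $g(U)$, let $\hat\theta^g$ coincide with $\theta^*$ except that
$$\hat{\boldsymbol\theta}{}^g_j=\big(h_j+(1-h_j)\partial_jg(U)\big)\mathbf Y_j,\qquad j\in J. \tag{7}$$
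The correction equals $\varepsilon\sigma_j\sqrt{1-h_j}\,\nabla_{\mathbf X_j}g$. Write $h_j\mathbf Y_j-\boldsymbol\theta_j=(\mathbf Y_j-\boldsymbol\theta_j)-(1-h_j)\mathbf Y_j$ and integrate by parts. For a polynomial $g$ this gives
$$\mathbf E_\theta\|\hat\theta^g-\theta\|^2=\mathbf E_\theta\|\theta^*-\theta\|^2-2\mathbf E_\theta Ag+\mathbf E_\theta\Gamma(g). \tag{8}$$

With a polynomial $f(z)=\sum f_k\phi_k(z)$ we associate
$$g=\sum_{k\ne0}\frac{f_k}{b\cdot k}\Lambda_k,\qquad [f]^2=\sum_{k\ne0}\frac{f_k^2}{b\cdot k}=\int\Gamma(g)\,d\gamma. \tag{9}$$
By (5), $\mathbf E_\theta Ag=f(z)-f_0$. Hence, on $\Theta$,
$$\mathbf E_\theta\|\hat\theta^g-\theta\|^2\le r_\varepsilon^{\mathcal L}+2f_0-2f(z)+\mathbf E_\theta\Gamma(g). \tag{10}$$

**Proposition 1** *Let $b_*=\min_{j\in J}b_j\ge4R$. Let $f$ have degree at most $n\ge1$ and be nonnegative on $\mathcal Z_J$, and suppose that $\zeta=[f]/\sqrt{b_*}\le1$. Then, with an absolute constant $C$,*
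$$G_\varepsilon\ge-2f_0-[f]^2(1+C^n\zeta).$$
*This gain is achieved by an estimator (7) with polynomial $g$.*

Proof. On $\mathcal Z_J$ we have $\sum_J(h_j+z_j)\le2R/b_*\le1/2$, so $\sum_k\phi_k^2(z)\le4/3$ by (5). Therefore $|\mathbf E_\theta P|\le2\|P\|_2$ for every polynomial $P(U)$ and every $\theta\in\Theta$.

Take $g$ from (9). Since $\Gamma(g)-[f]^2$ has zero $\gamma$-mean, there is a polynomial $\tilde g$ of degree at most $2n$ with
$$2A\tilde g=\Gamma(g)-[f]^2 .$$
By (6),
$$\int\Gamma(\tilde g)\,d\gamma\le\frac{\|\Gamma(g)\|_2^2}{4b_*}\le81^n[f]^2\zeta^2 .$$
Using (6) again, we obtain
$$\mathbf E_\theta\Gamma(g)\le2\cdot9^n[f]^2,\qquad \mathbf E_\theta\Gamma(\tilde g)\le2\cdot81^{2n}[f]^2\zeta^2 .$$
By (8), the risk of $\hat\theta^{g+\tilde g}$ on $\Theta$ is at most
$$r_\varepsilon^{\mathcal L}+2f_0+[f]^2+\mathbf E_\theta\big(\Gamma(g+\tilde g)-\Gamma(g)\big).$$
The last term is at most $2\big(\mathbf E_\theta\Gamma(g)\,\mathbf E_\theta\Gamma(\tilde g)\big)^{1/2}+\mathbf E_\theta\Gamma(\tilde g)\le C^n[f]^2\zeta$. ∎

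### 2.2 A lower bound for the risk

**Proposition 2** *Let $z=(z_j)_{j\in J}$ be a nonnegative random vector such that, almost surely,*
$$\sum_{j\in J}b_jz_j=\sum_{j\in J}b_jh_j,\qquad \sum_{j\in J}(h_j+z_j)\le\frac1{10}.$$
*Put $c_k=\mathbf E\phi_k(z)$ and*
$$Q=\sum_k(b\cdot k)c_k^2,\qquad Q_+=\sum_k9^{|k|}(b\cdot k)c_k^2,\qquad \kappa^2=\sum_{k\ne0}9^{|k|}c_k^2 .$$
*Then, with an absolute constant $C$,*
$$G_\varepsilon\le Q+CQ_+\kappa+C\varepsilon^2\sum_{1\le j\le N,\ j\notin J}\sigma_j^2h_j^4. \tag{11}$$

Proof. We build a prior on $\Theta$. Set $z_j=h_j$ for the remaining $j\le N$, and give the vectors $\boldsymbol\theta_j$ independent uniform directions. Set $\theta_j=0$ for $|j|>N$. Let $\theta_0$ be an independent centred Gaussian variable, whose variance will tend to infinity.

The risk of $\theta^*$ equals $r_\varepsilon^{\mathcal L}$ on the support of this prior. If $\bar\theta$ is the posterior mean, it follows that
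$$G_\varepsilon\le\mathbf E\|\bar\theta-\theta^*\|^2 .$$
The contribution of the coordinate $0$ vanishes in the limit.

Let $\ell$ be the marginal density of $(\mathbf X_j)_{j\in J}$ with respect to $\gamma$. With $\mathbf m_j=\mathbf E_\theta\mathbf X_j$,
$$\ell=\mathbf E\prod_{j\in J}\frac1{1-h_j}\exp\frac{\langle\mathbf X_j,\mathbf m_j\rangle-h_jU_j-z_j}{1-h_j},$$
the expectation being over the prior. This is a bounded function of $U$, and $\ell=\sum c_k\Lambda_k$ by (5). The bound in (5) also shows that $Q_+$ and $\kappa$ are finite. Jensen's inequality gives
$$\ell\ge\exp\Big(-\sum_{j\in J}\frac{h_jU_j+\mathbf Ez_j}{1-h_j}\Big).$$
Since $\sum_J4h_j/(1-h_j)\le4/9$, we conclude that $\|1/\ell\|_4\le C$.

Differentiating $\ell$ shows that on $J$ the posterior mean is (7) with $g=\log\ell$. These coordinates therefore contribute
$$\int\frac{\Gamma(\ell)}{\ell}\,d\gamma\le Q+\|\Gamma(\ell)\|_2\,\|\ell-1\|_4\,\|1/\ell\|_4\le Q+CQ_+\kappa,$$
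by Hölder's inequality and (6).

Each pair with $j\notin J$ is independent of all other pairs. If $h_j\le1/20$, apply the preceding computation to $\{j\}$. Here $c_1=0$ and $|c_l|\le(2h_j)^l$, so the contribution is at most $Cb_jh_j^4$. If $h_j>1/20$, bound the contribution by the risk of $\theta^*$ on this pair, which is $2\varepsilon^2\sigma_j^2h_j\le C\varepsilon^2\sigma_j^2h_j^4$. ∎

### 2.3 Asymptotic behaviour of the gain

Consider finite or infinite sequences $B_i>0$, $H_i\ge0$ with $\sum B_iH_i<\infty$. Call a nonnegative random sequence $Z$ *admissible* if $\mathbf EZ_i=H_i$ for all $i$ and $\sum B_iZ_i=\sum B_iH_i$ almost surely. Put
$$V(Z)=\sum_{i<j}(B_i+B_j)\operatorname{Cov}(Z_i,Z_j)^2+\frac12\sum_iB_i\big(\operatorname{Var}Z_i-H_i^2\big)^2,$$
and let $\mathcal D(B,H)$ be the infimum of $V$ over admissible sequences. It is the squared distance from the covariance of independent exponential variables to a convex set of covariances. It is homogeneous of degree 1 in $B$ and of degree 4 in $H$.

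We have
$$\frac{\max_iB_i^2H_i^4}{2\sum_jB_j}\le\mathcal D(B,H)\le\frac12\sum_iB_iH_i^4. \tag{12}$$
For the upper bound take $Z=H$. For the lower bound, use $\sum_jB_j\operatorname{Cov}(Z_i,Z_j)=0$ and the Cauchy–Schwarz inequality:
$$B_iH_i^2=-B_i(\operatorname{Var}Z_i-H_i^2)-\sum_{j\ne i}B_j\operatorname{Cov}(Z_i,Z_j)\le\Big(2V(Z)\sum_jB_j\Big)^{1/2}.$$

Two lemmas show that $\mathcal D$ is stable.

**Lemma 1** *Let $v$ be a random point and $p$ a fixed point of a finite-dimensional simplex $\{v\ge0,\ \sum v_i\le1\}$. There is a random point $v'$ of the simplex with $\mathbf Ev'=p$ and*
$$|\mathbf Ev_i'v_j'-\mathbf Ev_iv_j|\le|\mathbf Ev_i-p_i|+|\mathbf Ev_j-p_j|\quad\text{for all } i,j .$$

Proof. Append a coordinate to $v$ and to $p$ so that both sums equal 1. Multiply each $v_i$ with $\mathbf Ev_i>p_i$ by $p_i/\mathbf Ev_i$. Share the removed mass among the other coordinates in proportion to $p_i-\mathbf Ev_i$. Then $\mathbf Ev'=p$. Each coordinate moves in one direction only, so $\mathbf E|v_i'-v_i|=|\mathbf Ev_i-p_i|$, and the claim follows. ∎

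Call a pair $(B,H)$, indexed by $i=0,1,\dots$, *regular* if
$$\sum_iB_iH_i=1,\qquad B_{i+1}\le B_i/\alpha,\qquad B_1\le C_0,\qquad H_i\le C_0(i+1).$$
Then $\mathcal D\le C$ by (12). For $\omega>0$ let $I=\{i:B_i\ge\omega\}$. Let $\mathcal D_I$ be the minimum of $V$, with all indices restricted to $I$, over nonnegative random vectors with $\mathbf EZ_i=H_i$, $i\in I$, and $\sum_IB_iZ_i\le1$. Clearly $\mathcal D_I\le\mathcal D$.

**Lemma 2** *For a regular pair and small $\omega$ there is an admissible $Z'$ with $Z_i'=H_i$ for $i\notin I$ and*
$$\mathcal D\le V(Z')\le\mathcal D_I+C\omega^{1/5}.$$
*The constants depend only on $\alpha$ and $C_0$.*

Proof. In this proof $\lesssim$ hides powers of $\log(1/\omega)$, and sd denotes standard deviation. By regularity, $|I|\lesssim1$, $H_i\lesssim1$ on $I$, and
$$p:=\sum_{i\notin I}B_iH_i\lesssim\omega,\qquad \sum_{i\notin I}B_iH_i^4\lesssim\omega .$$
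Let $Z$ attain $\mathcal D_I$. The variable $s=1-\sum_IB_iZ_i$ lies in $[0,1]$ and has mean $p$, so $\operatorname{sd}s\le\sqrt p$. Put
$$Z_i'=(1-p)Z_i+H_is\quad(i\in I),\qquad Z_i'=H_i\quad(i\notin I).$$
This sequence is admissible.

For $i\in I$, the bound $\mathcal D_I\le C$ gives $\operatorname{sd}Z_i\lesssim\omega^{-1/4}$. The bound $Z_i\le1/B_i$ gives $\sqrt{B_i}\operatorname{sd}Z_i\le\sqrt{H_i}$, and also $\sqrt{B_i}H_i\le\sqrt{H_i}$. Hence
$$(1+\sqrt{B_i})\operatorname{sd}(Z_i'-Z_i)\lesssim\omega^{1/2}.$$
It follows that for all $i,j\in I$
$$\sqrt{B_i}\,\big|\operatorname{Cov}(Z_i',Z_j')-\operatorname{Cov}(Z_i,Z_j)\big|\lesssim\omega^{1/4}.$$
By the triangle inequality, $V(Z')^{1/2}-\mathcal D_I^{1/2}\lesssim\omega^{1/4}$. ∎

For $0<q<1$ and $0\le\delta\le1$ define
$$K_q(\delta)=\frac{\mathcal D\big((q^i)_{i\ge0},\,(i+\delta)_{i\ge0}\big)}{\sum_{i\ge0}q^i(i+\delta)} .$$

**Theorem 1** *Assume (3), and let $D_\varepsilon=\mathcal D\big((b_j)_{j=1}^N,(h_j)_{j=1}^N\big)$. Then, as $\varepsilon\to0$,*
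$$r_\varepsilon=r_\varepsilon^{\mathcal L}-D_\varepsilon+o(RW^{-3}),\qquad 0\le D_\varepsilon\le CRW^{-3}. \tag{13}$$
*This expansion is attained by the maximal risk of an estimator (7) with polynomial $g$. If in addition $\sigma_j^2/\sigma_{j+1}^2\to q\in(0,1)$, then*
$$G_\varepsilon\sim\frac{L}{(2\pi W)^{2\beta}}\Big(\frac\beta W\Big)^3K_q(W-N). \tag{14}$$
*The function $K_q$ is continuous and strictly positive on $[0,1]$, and $K_q(0)=K_q(1)$.*

Proof. Rescale by
$$B_i=\frac{b_{N-i}}{RW},\qquad H_i=Wh_{N-i},\qquad Z_i=Wz_{N-i}.$$
Since $H_i\asymp i+W-N$, conditions (3) and (4) show that $(B,H)$ is regular, uniformly in $\varepsilon$. Thus $D_\varepsilon=RW^{-3}\mathcal D(B,H)\le CRW^{-3}$.

Take $\omega=W^{-1/3}$ and $J=\{N-i:i\in I\}$. Then $|J|=O(\log W)$ and $b_*\ge RW^{2/3}$. On $\mathcal Z_J$ the numbers $y_j=h_j+z_j$ satisfy
$$\sum_Jy_j\le\tau:=2W^{-2/3},\qquad \sum_Jb_jy_j\le2R .$$

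*Upper bound for $G_\varepsilon$.* Apply Proposition 2 to the sequence $Z'$ of Lemma 2. The terms of $Q$ with $|k|=1$ vanish. Those with $|k|=2$ sum to at most $RW^{-3}V(Z')=D_\varepsilon+o(RW^{-3})$. By (5),
$$\sum_{|k|\ge3}9^{|k|}(b\cdot k)c_k^2\le\mathbf E\sum_{m\ge3}9^mm\Big(\sum_Jb_jy_j^2\Big)\Big(\sum_Jy_j^2\Big)^{m-1}\le CR\tau^5=o(RW^{-3}).$$
So $Q_+\le CRW^{-3}$ and $\kappa^2\le Q_+/b_*\to0$.

The largest $j_0\le N$ outside $J$ satisfies $N-j_0=O(\log W)$ and $\varepsilon^2\sigma_{j_0}^2\le b_{j_0}\le\omega RW$. By (3), the last term of (11) is $O(\omega RW^{-3}\log^4W)$. Hence $G_\varepsilon\le D_\varepsilon+o(RW^{-3})$.

*Lower bound for $G_\varepsilon$.* Choose a random point of $\mathcal Z_J$ that minimizes
$$\sum_{1\le|k|\le2}(b\cdot k)c_k^2,\qquad c_k=\mathbf E\phi_k(z),$$
and let $D'$ be the minimum. Then $D'\le D_\varepsilon$. Mixing the optimal law with a point mass cannot decrease the sum. Therefore
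$$f(z)=\sum_{1\le|k|\le2}(b\cdot k)c_k\phi_k(z)-D'\ge0\quad\text{on }\mathcal Z_J .$$
Here $-f_0=[f]^2=D'$, and Proposition 1 gives $G_\varepsilon\ge D'(1-o(1))$.

It remains to compare $D'$ with $D_\varepsilon$. For the optimal law put $\eta_i=|\mathbf EZ_i-H_i|$. The terms with $|k|=1$ show that $\eta_i\le C/(W\sqrt{B_i})$. Apply Lemma 1 to $v_i=B_iZ_i$ and $p_i=B_iH_i$. Since $H_i\le1/B_i$, the second order coefficient $W^2c_k$ belonging to the indices $i,j$ changes by at most
$$C\Big(\frac{\eta_i}{B_j}+\frac{\eta_j}{B_i}\Big)\le\frac{C}{W\omega\sqrt{B_i+B_j}} .$$
The new vector has the exact means $H_i$, so
$$\mathcal D_I^{1/2}\le(D'W^3/R)^{1/2}+C|I|/(W\omega).$$
With Lemma 2 this gives $D'\ge D_\varepsilon-o(RW^{-3})$ and proves (13).

*The limit.* We claim that $\mathcal D$ is continuous along uniformly regular pairs that converge coordinatewise to a pair with all $B_i\in(0,\infty)$. The limit pair is regular by dominated convergence. Fix $\omega$ different from all the limiting $B_i$. Then $I$ is eventually constant, and $\mathcal D_I$ converges by Lemma 1. Now let $\omega\to0$ and use Lemma 2.

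In particular, $K_q$ is continuous. Along any sequence with $W-N\to\delta$,
$$H_i\to\beta(i+\delta),\qquad B_i\to\frac{q^i}{\beta\sum_jq^j(j+\delta)},$$
so $\mathcal D(B,H)\to\beta^3K_q(\delta)$. Positivity follows from (12), and (14) is proved. Finally, for $\delta=0$ every admissible sequence has $Z_0=0$, and a shift of the index gives $K_q(0)=K_q(1)$. ∎

**Remark 1.** For the Laplace equation, (14) holds with $q=\rho^2$ and $W\sim\log(1/\varepsilon)/\log(1/\rho)$. So the gain has the exact order $\log^{-2\beta-3}(1/\varepsilon)$. Explicit bounds for the constant are given by (12). They show that $K_q(\delta)\to\delta^3/2$ as $q\to0$, for fixed $\delta>0$.

Under (2), the quantity $D_\varepsilon$ can be much smaller than the remainder in (13). Moments of all orders then enter the answer, and we treat this case separately.

## 3 The gain for parabolic equations

The monic orthogonal polynomials for the weight $|r|e^{-r^2}$ on $\mathbb R$ satisfy
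$$P_0=1,\qquad P_1=r,\qquad P_{j+1}=rP_j-\lceil j/2\rceil P_{j-1}.$$
Up to constant factors, $P_{2m}(r)=\Lambda_m(r^2)$ and $P_{2m+1}(r)=r\Lambda^{(1)}_m(r^2)$, where $\Lambda_m^{(1)}$ is the Laguerre polynomial with parameter 1.

Let $x_k$ be the square of the largest zero of $P_{k+1}$:
$$x_1=1,\quad x_2=2,\quad x_3=2+\sqrt2,\quad x_4=3+\sqrt3,\ \dots$$
The zeros are the eigenvalues of the Jacobi matrix of the recurrence, so $\lceil k/2\rceil\le x_k\le4\lceil k/2\rceil$.

For an integer $k\ge2$ put $d_k(x)=1$ if $x\le x_{k-1}$, $d_k(x)=0$ if $x\ge x_k$, and
$$d_k(x)=-\frac{P_{k+1}(\sqrt x)}{\lceil k/2\rceil P_{k-1}(\sqrt x)},\qquad x_{k-1}\le x\le x_k .$$
Define
$$w_k=\binom{k}{\lfloor k/2\rfloor}^{-1},\qquad S(x,h)=\sum_{k\ge2}S_k,\qquad S_k=k\,w_k^2\,d_k^2(x)\,h^{2k}.$$
Note that $\prod_{j=1}^k\lceil j/2\rceil=k!\,w_k$ and $1/2\le w_{k+1}/w_k\le1$. If $x_{k-1}\le x<x_k$ and $h\to0$, then $k\asymp x$ and, uniformly in $k$,
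$$S\sim S_k+S_{k+1}\asymp kw_k^2h^{2k}\big(d_k^2(x)+h^2\big),\qquad (h/2)^{2k+2}\le S\le2h^{2k}. \tag{15}$$

The next proposition solves the problem for one pair of frequencies. Part (a) will supply a prior and part (b) an estimator.

**Proposition 3** *Let $k\ge2$ and $x_{k-1}\le x<x_k$. The asymptotic statements below hold uniformly as $kh\to0$.*

*(a) There is a random variable $t\in[0,x]$ with $\mathbf Et=1$ and $\mathbf Et^l\le l!$ for all $l$, such that*
$$\sum_{l\ge1}lh^{2l}\big(\mathbf E\Lambda_l(t)\big)^2\sim S(x,h),\qquad \sum_{l\ge1}9^llh^{2l}\big(\mathbf E\Lambda_l(t)\big)^2\le C9^kS(x,h).$$

*(b) There is a polynomial $F(z)=\sum_{l=0}^{k+1}F_lh^l\Lambda_l(z/h)$, nonnegative on $[0,hx]$, such that*
$$-F_0\sim\sum_{l\ge1}F_l^2/l\sim S(x,h).$$

Proof. (a) Write $d=d_k(x)$. By interlacing of zeros, at the point $\sqrt x$ we have $P_{k-1}>0$, $P_k\ge0$ and $P_{k+1}<0$. Hence $0<d\le1$.

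Let $M$ be the symmetric tridiagonal matrix with indices $0,\dots,k$, zero diagonal, and nonnegative entries
$$M_{j-1,j}^2=\lceil j/2\rceil\quad(j<k),\qquad M_{k-1,k}^2=(1-d)\lceil k/2\rceil .$$
Its characteristic polynomial $\chi=P_{k+1}+d\lceil k/2\rceil P_{k-1}$ vanishes at $\sqrt x$. This is the largest eigenvalue. Indeed, for $d<1$ the eigenvector has positive components, which are positive multiples of $P_j(\sqrt x)$. For $d=1$ we have $x=x_{k-1}$ and $\chi=rP_k$. The spectrum is symmetric about zero.

Let $r$ be distributed according to the spectral measure of $M$ at the basis vector with index 0. Put $t=r^2\in[0,x]$.

We compute $\mathbf Et^l=(M^{2l})_{00}$ by the path expansion of Flajolet (1980). It is a sum over nonnegative paths with $2l$ steps $\pm1$ from 0 to 0. The weight of a path is the product of $M_{j-1,j}^2$ over its up-steps $j-1\to j$, and it is zero if the path goes above $k$. With the unmodified factors $\lceil j/2\rceil$ at all heights, the sum is $\int r^{2l}|r|e^{-r^2}dr=l!$. Thus the defects $\mu_l=1-\mathbf Et^l/l!$ are nonnegative, they vanish for $l<k$, and $\mu_k=dw_k$.

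Let $l!\,u(l,k)$ be the total unmodified weight of the paths that reach height $k$. Then $u(k,k)=w_k$. Now let $l=k+i$ with $i\ge1$. Mark the down-steps before the first visit to $k$ and the up-steps after it. There are exactly $i$ marked steps, and their positions determine the path. Each path has weight at most $k!\,w_k(k+i)^i$. Therefore
$$u(k+i,k)\le\binom{2k+2i}{i}\frac{k!\,(k+i)^i}{(k+i)!}\,w_k\le\big(e^2(2k+2)\big)^iw_k .$$

A path of maximal height $k$ has at most $i+1$ up-steps to that height. It thus loses at most a fraction $(i+1)d$ of its weight, and
$$0\le\mu_{k+i}-u(k+i,k+1)\le(i+1)\,d\,u(k+i,k).$$
It follows that
$$\mu_{k+1}=w_{k+1}+O(kdw_k),\qquad \mu_{k+i}\le(Ck)^iw_k(d+1/k).$$

For $l\ge1$ we have $\mathbf E\Lambda_l(t)=-\sum_m(-1)^m\binom lm\mu_m$. Also $\binom{k+i}{j}\le k^j(1+1/k)^{k+i}\le e\,2^ik^j$. Hence $\mathbf E\Lambda_l(t)=0$ for $1\le l<k$, and
$$|\mathbf E\Lambda_k(t)|=dw_k,\qquad |\mathbf E\Lambda_{k+1}(t)|=w_{k+1}+O(kdw_k),$$
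$$|\mathbf E\Lambda_{k+i}(t)|\le(Ck)^iw_k(d+1/k).$$
The terms $l=k,k+1$ of the first series in (a) thus sum to $(1+o(1))S$. The later terms, even with the extra factors $9^{l-k}$, sum to at most
$$Ckw_k^2h^{2k}(kh)^4(d^2+k^{-2}),$$
which is $o(S)$ by (15). This proves (a).

(b) The formula
$$p(r^2)=\frac{\chi^2(r)}{r^2-x}$$
defines a monic polynomial $p$ of degree $k$. Its zeros lie in $[0,x]$, it is nonpositive on this interval, and $p(t)=0$ almost surely.

Write $p=\sum p_l\Lambda_l$. Then $|p_k|=k!$ and
$$p_0=\int_0^\infty p(u)e^{-u}du-\mathbf Ep(t)=k!\,dw_k .$$
The coefficient of $u^{k-m}$ in $p(u)$ is at most $\binom kmx^m$ in modulus, and $u^j=j!\sum_l(-1)^l\binom jl\Lambda_l(u)$. Therefore
$$|p_{k-i}|\le k!\sum_{m=0}^i\frac{x^m}{m!}\binom{k-m}{i-m}\le k!\,\frac{(x+k)^i}{i!}.$$

Put
$$\Phi(z)=-\frac{kdw_kh^{2k}}{k!}\,p(z/h).$$
This polynomial is nonnegative on $[0,hx]$. In the basis $h^l\Lambda_l(z/h)$ its coefficients satisfy
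$$-\Phi_0=\Phi_k^2/k=S_k,\qquad |\Phi_{k-i}|\le(Ckh)^i|\Phi_k| .$$
Since $k/(k-i)\le i+1$ for $i<k$, we get $\sum_{1\le l<k}\Phi_l^2/l=o(S_k)$.

Repeat the construction with $(k+1,x_k)$ in place of $(k,x)$, so that $d=1$. We obtain a polynomial that is nonnegative on $[0,hx_k]\supset[0,hx]$ and has the same properties with $k+1$ and $S_{k+1}$. By (15), the sum of the two polynomials is the required $F$. ∎

**Theorem 2** *Assume (3), and assume (2) with some $C_\sigma>0$. Put $x_\varepsilon=R/(b_{N-1}h_{N-1})$. Then, as $\varepsilon\to0$,*
$$r_\varepsilon^{\mathcal L}-r_\varepsilon\ \sim\ b_{N-1}S(x_\varepsilon,h_{N-1})+\frac{b_{N-1}^2}{b_N}h_{N-1}^4+\frac12b_Nh_N^4. \tag{16}$$
*Up to a factor $1+o(1)$, this gain is achieved by an estimator (7) with polynomial $g$.*

Proof. Quantities with indices $N-1$, $N$ and $N-2$ will carry no prime, one prime and two primes, respectively. Write $x=x_\varepsilon$ and $q=b/b'$. By (4), $x>1$. The right-hand side of (16) is $\Delta=\Delta_0+\Delta_1+\Delta_2$, where
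$$\Delta_0=bS(x,h),\qquad \Delta_1=bqh^4,\qquad \Delta_2=b'h'^4/2 .$$

We have $h\asymp h''\asymp1/N$, $h'\le h$ and $q=e^{-C_\sigma N+o(N)}$. Let $\tilde O$ denote a bound up to a factor $e^{o(N)}$. Every quantity $\tilde O(bq^2)$ is $o(\Delta_1)$. By (2)–(4),
$$b''=\tilde O(bq),\qquad \varepsilon^2\sum_{j=1}^{N-3}\sigma_j^2=\tilde O(bq^2),\qquad 0\le\lambda:=\frac{R-bh-b'h'}{b'}=\tilde O(q^2). \tag{17}$$
By the definitions of $x$ and $\lambda$,
$$h'=qh(x-1)-\lambda. \tag{18}$$

Put $\bar x=N/\sqrt{\log N}$, so that $h\bar x\to0$. If $x\le\bar x$, then $h'\le q$ by (18), and so $\Delta_2=o(\Delta)$. If $x\ge\bar x$, then (15) shows that $S(x,h)$ is smaller than every power of $q$, and so $\Delta_0=o(\Delta)$.

*Step 1. The prior.* Take $J=\{N-2,N-1,N\}$. Let $t$ and $t''$ be independent variables given by Proposition 3(a) for $\min(x,\bar x)$ and for $\bar x$. Let $k$ be the integer belonging to $\min(x,\bar x)$, so that $k=O(\bar x)=o(N)$. Write $\bar S=S(\min(x,\bar x),h)$.

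With $\omega=(b'\lambda+b''h''\bar x)/R=\tilde O(q)$, set
$$z''=h''t'',\qquad z=(1-\omega)ht,\qquad z'=h'+y,\qquad y=q(h-z)+\frac{b''}{b'}(h''-z'').$$
Then $\sum_Jb_jz_j=\sum_Jb_jh_j$. Since $bz\le(1-\omega)R$,
$$b'z'\ge R-b'\lambda-(1-\omega)R-b''h''\bar x=0 .$$
Moreover $|y|\le q$, and both $\sum_J(h_j+z_j)$ and $h+ht$ are at most $\tau=C\bar x/N\to0$. So Proposition 2 applies. By (17), the last term of (11) is $o(\Delta)$.

Write $c_{ilm}=\mathbf E\phi_i(z'')\phi_l(z)\phi_m(z')$, where each factor is formed with its own $h_j$, and put $a_i=\mathbf E\phi_i(z'')$. Then $a_0=1$. By Proposition 3(a) and (15), the sum $\sum_{i\ge1}9^ii\,a_i^2$ is smaller than every power of $q$. We consider three groups of coefficients.

For $m=0$ we have $c_{il0}=a_i\mathbf E\phi_l(z)$. The derivative of $\phi_l$ is at most $l(h+z)^{l-1}$ in modulus, so
$$|\mathbf E\phi_l(z)-h^l\mathbf E\Lambda_l(t)|\le\omega l\tau^l .$$
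By Proposition 3(a), this group contributes to $Q$, $Q_+$ and $\kappa^2$ at most
$$\Delta_0+o(\Delta),\qquad C9^kb\bar S+\tilde O(bq^2),\qquad C(3h)^{2k}+\tilde O(q^2).$$

For $m=1$ we have $\phi_1(z')=-y$, and therefore
$$c_{il1}=-qa_i\,\mathbf E\big[(h-z)\phi_l(z)\big]+\tilde O(q^2)\tau^{i+l}.$$
The expectation equals $\omega h$ for $l=0$. Because $\mathbf Et^2\le2$ and $\mathbf Et^3\le6$, its modulus is at most $h^2$ for $l=1$ and at most $Ch^3\tau^{l-2}$ for $l\ge2$. The weight of $c_{il1}^2$ in $Q$ is at most $b'(1+q(i+l))$. Since $b'q^2h^4=\Delta_1$, the three contributions are at most
$$(1+o(1))\Delta_1,\qquad C\Delta_1,\qquad Cq^2 .$$

For $m\ge2$, the identity $\phi_2(z')=-h'^2/2-h'y+y^2/2$ gives $|c_{002}|\le(h'+q)^2/2$. For the other coefficients use $|c_{ilm}|\le\tau^{i+l}(2h'+q)^m$. They contribute $o(b'(h'+q)^4)$ even to $Q_+$. Treating the cases $h'\ge Nq$ and $h'<Nq$ separately, we see that $b'(h'+q)^4/2=\Delta_2+o(\Delta)$. The three contributions are thus at most
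$$\Delta_2+o(\Delta),\qquad C\Delta,\qquad C(h'+q)^4 .$$

Altogether, $Q\le(1+o(1))\Delta$. If $x\le\bar x$, then $Q_+\le C9^k\Delta$ and
$$9^k\kappa\le C(27h)^k+\tilde O(q)\to0 .$$
If $x>\bar x$, then $Q_+\le C\Delta$ and $\kappa\to0$. In both cases (11) yields $G_\varepsilon\le(1+o(1))\Delta$.

*Step 2. Two nonnegative polynomials.* From now on $J=\{N-1,N\}$. On $\mathcal Z_J$,
$$s:=R/b'-qz-z'=q\phi_{10}+\phi_{01}+\lambda\ge0 .$$
Hence the polynomials
$$f^{(1)}=bh^2zs,\qquad f^{(2)}=\tfrac12b'h'^2z's$$
are nonnegative there. The identity $z\phi_1(z)=-2\phi_2(z)+3h\phi_1(z)-h^2$ gives
$$\begin{aligned}
zs&=h\lambda-qh^2+(3qh-\lambda)\phi_{10}+h\phi_{01}-2q\phi_{20}-\phi_{11},\\
z's&=h'\lambda-h'^2+qh'\phi_{10}+(3h'-\lambda)\phi_{01}-2\phi_{02}-q\phi_{11}.
\end{aligned} \tag{19}$$
In particular $-f^{(1)}_0\sim\Delta_1$. The index $(1,1)$ contributes $b^2h^4/(b+b')\sim\Delta_1$ to $[f^{(1)}]^2$, and the other indices contribute $O(q+h^2)\Delta_1$.

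*Step 3. The estimator for $x\le\bar x$.* On $\mathcal Z_J$ we have $z\le R/b=hx$. Take $F$ from Proposition 3(b) and put
$$f=bF(z)+f^{(1)}\ge0 .$$
The polynomial $F(z)$ has no term with index $(1,1)$. Therefore
$$-f_0\sim[f]^2\sim\Delta_0+\Delta_1\sim\Delta .$$
Apply Proposition 1 with $n=k+1$. We have $R/b_*=hx\to0$ and $\zeta^2\le C(h^{2k}+q)$. Since $k=o(N)$, it follows that $C^{k+1}\zeta\to0$. Hence $G_\varepsilon\ge(1-o(1))\Delta$.

*Step 4. The estimator for $x>\bar x$.* Now $z$ may be large on $\mathcal Z_J$, and Proposition 1 need not apply. We use (10) directly, with
$$f=f^{(1)}+f^{(2)}+\Delta_1z^2/h,\qquad z^2=2\phi_{20}-4h\phi_{10}+2h^2 .$$
By (18), $h'\ge qh$, so $\lambda=o(h')$. Then (19) gives $-f_0\sim\Delta$. The nonzero coefficients of the function $g$ in (9) are
$$g_{02}=-\frac{h'^2}2,\qquad g_{11}=-\frac{b(h^2+h'^2/2)}{b+b'},\qquad g_{20}=O(qh^2),\qquad g_{10},\,g_{01}=O(qh^3+h'^3).$$
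Using $h'\le h$ and $bqh^2h'^2=q\sqrt{2\Delta_1\Delta_2}$, we find
$$2b'g_{02}^2=\Delta_2,\qquad b'g_{11}^2\le\min\{3\Delta_1,\ \Delta_1+o(\Delta)\},\qquad b'g_{01}^2=O(h^2\Delta).$$

On $\mathcal Z_J$ we have $qz+z'\le R/b'\le2h$. By (5), each fixed moment of $U'$ is therefore within $O(h)$ of the corresponding standard exponential moment. In particular $\mathbf E_\theta U'(U'-2)^2=2+O(h)$. The variable $U$ is independent of $U'$, and
$$\mathbf E_\theta(1-U)=h-z,\qquad \mathbf E_\theta(1-U)^2\le(1+z)^2,\qquad \mathbf E_\theta U^m\le C(1+z)^m\quad(m\le3).$$

Since $\partial g/\partial U'=g_{02}(U'-2)-g_{01}-g_{11}(1-U)$, expanding the square gives
$$b'\,\mathbf E_\theta U'\Big(\frac{\partial g}{\partial U'}\Big)^2\le(1+o(1))\Delta+C\sqrt{\Delta\Delta_1}\,z+C\Delta_1z^2 .$$
Next, $\partial g/\partial U=g_{20}(U-2)-g_{10}-g_{11}(1-U')$ and $q(1+z)\le3h$. Hence
$$b\,\mathbf E_\theta U\Big(\frac{\partial g}{\partial U}\Big)^2\le Cb\big(q^2h^4(1+z)^3+h'^6(1+z)\big)\le Ch(\Delta+\Delta_1z^2).$$

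Add these bounds and use $C\sqrt{\Delta\Delta_1}\,z\le\Delta_1z^2/h+C^2h\Delta$. Uniformly on $\Theta$,
$$\mathbf E_\theta\Gamma(g)\le(1+o(1))\Delta+2\Delta_1z^2/h\le(1+o(1))\Delta+2f(z,z').$$
By (10), the maximal risk of $\hat\theta^g$ is at most $r_\varepsilon^{\mathcal L}-(1-o(1))\Delta$. ∎

**Corollary 1** *Under the assumptions of Theorem 2, fix $x>1$ and define $k$ by $x_{k-1}\le x<x_k$. There is a sequence $\varepsilon\to0$ with $x_\varepsilon=x$. Along every such sequence,*
$$\frac{G_\varepsilon}{r_\varepsilon^{\mathcal L}}\sim\frac{k\,w_k^2\,d_k^2(x)}{x}\Big(\frac\beta W\Big)^{2k-1},$$
*and the constant is positive.*

Proof. Let $W$ run through $(N,N+1]$. By (17) and (18), $x_\varepsilon$ moves continuously from $1+o(1)$ to a value of order $1/q$. This gives the sequence. If $x_\varepsilon=x$, then (18) shows that $W-N\to0$, so $h\sim\beta/W$. The terms $\Delta_1$ and $\Delta_2$ are exponentially small, and $\Delta_0=RS(x,h)/(xh)\sim RS_k/(xh)$. ∎

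For example, the relative gain is asymptotic to
$$\frac{(2-x)^2}{2x}\Big(\frac\beta W\Big)^3\quad\text{for }1<x<2,\qquad \frac{(x^2-4x+2)^2}{12x(x-1)^2}\Big(\frac\beta W\Big)^5\quad\text{for }2\le x<2+\sqrt2 .$$

**Corollary 2** *Under the assumptions of Theorem 2, consider a sequence $\varepsilon\to0$. The bound $G_\varepsilon\le e^{-cW}$ holds eventually for some $c>0$ if and only if, for some $c'>0$, eventually*
$$x_\varepsilon\ge\frac{c'W}{\log W}\qquad\text{and}\qquad W-N\le e^{-c'W}.$$

Proof. The term $\Delta_1\le Rq$ is always exponentially small. By (15) and $k\asymp x$, the term $\Delta_0=RS(x,h)/(xh)$ is exponentially small exactly under the first condition. Under that condition $b'h'\sim R$ by (18), so $\Delta_2\asymp R(W-N)^3W^{-3}$. This is exponentially small exactly under the second condition. ∎

**Remark 2.** These corollaries show that Theorem 3 in the preprint version of Golubev & Khasminskii (1999) needs a restriction on $\varepsilon$. Its proof treats the first discarded frequency as having an exponentially small signal-to-noise ratio. Along the sequences of Corollary 1 that ratio has order $1/W$, and every linear estimator misses the minimax risk by at least a fixed power of $1/W$.
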